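\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{{\bf An exponential threshold for the constant objective value
property in planar transportation problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cost array has the constant objective value property if all feasible
solutions have the same cost. \'Custi\'c and Klinz showed that for the
planar $d$-dimensional assignment problem these arrays are precisely the
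sum-decomposable ones. We study how far the right-hand sides may deviate
from a constant before this characterization can fail.

Our main result is that, for side length at least three, an exponentially
small deviation is enough. For all large $d$ and every integer
$1\le N\le 2^{d/21}$ there is a $3\times\cdots\times3$ planar
transportation problem whose right-hand sides all equal $N$ or $N+1$ and
which has exactly one feasible solution. Hence every cost array has the
property. For $N\ge2^{d+1}$ the characterization holds for all feasible
problems of this form.

For real variables and large $d$, the critical relative deviation lies
between $2^{-d}$ and $1.07^{-d}$ for every side length $n\ge3$, whereas it
is about $1/d$ for $n=2$. For the general $(d,s)$ transportation problem
with real variables and $s\ge2$, it is $(2d/s)^{-\Theta(s)}$ in the worst
case over $n$.
\end{abstract}


\section{Introduction}\label{sec:intro}

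We consider transportation problems of the following kind. Let $0<s<d$ and
$n\ge2$ be integers and put $[n]=\{1,\ldots,n\}$. An \emph{array} is a real
function on the set $[n]^d$ of \emph{cells}. For every $s$-element set
$Q\subset[d]$ we are given an $s$-dimensional array $B^Q$ of right-hand
sides. A \emph{feasible solution} is an array $X\ge0$ with
\begin{equation}\label{eq:tp}
\sum_{x\colon x_Q=y}X(x)=B^Q(y)\qquad\text{for all $Q$ and all }y\in[n]^Q,
\end{equation}
where $x_Q$ is the restriction of $x$ to $Q$. Its \emph{objective value}
for a cost array $C$ is $\langle C,X\rangle=\sum_xC(x)X(x)$. This is the
$(d,s)$ transportation problem of size $n$, or $(d,s)$-TP. It is called
\emph{axial} if $s=1$ and \emph{planar} if $s=d-1$. Variables are real
unless we speak of the \emph{integral version}. The integral version with
all right-hand sides equal to $1$ is the $(d,s)$ assignment problem.

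\begin{definition}[\cite{CK}]
A cost array has the \emph{constant objective value property} (COVP) if it
gives the same objective value to all feasible solutions. It is
\emph{sum-decomposable} (with parameters $d$ and $s$) if it is a sum of
arrays each of which depends on at most $s$ coordinates.
\end{definition}

By \eqref{eq:tp}, sum-decomposable arrays have the COVP. Whether the
converse holds depends on the \emph{system} $B=(B^Q)$ of right-hand sides.
We call $B$ \emph{feasible} if it is nonzero and has a feasible solution.

\begin{definition}
A feasible system $B$ is \emph{regular} if every cost array with the COVP
is sum-decomposable, and \emph{exceptional} otherwise. If $M$ and $m$ are
its largest and smallest right-hand side, its \emph{imbalance} is
\[\imb(B)=\frac{M-m}{M+m}.\]
We write $\eps(d,s,n)$ for the infimum of the imbalances of the exceptional
systems, and $\eps(d,s)=\inf_{n\ge2}\eps(d,s,n)$.
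\end{definition}

Our aim is to estimate these thresholds, above all in the planar case.
\medskip

{\bf Related results.}
\'Custi\'c and Klinz~\cite{CK} proved that the COVP is equivalent to
sum-decomposability for the planar assignment problem. They also treated
the axial assignment problem and transferred that result to the axial
transportation problem. For the planar transportation problem they pointed
out that the feasible set may be a single point. Citing the universality
theorem of De Loera and Onn~\cite{DO}, they saw little prospect of a
characterization. This leaves open whether the obstruction requires very
uneven right-hand sides.

For the general $(d,s)$ assignment problem the question amounts to finding
the dimension of the assignment polytope. This was studied by Appa, Magos
and Mourtos~\cite{AMM}, by Bulutoglu~\cite{Bu} and by Lee~\cite{Lee}. Lee
uses linear codes and characters, as we do, and finds exceptional
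parameters that come from perfect codes. These papers deal with constant
right-hand sides.

The closest work on non-constant right-hand sides is by Gladkov, Kolesnikov
and Zimin~\cite{GKZ}. They showed that there is a constant
$\lambda_{d,s}>1$ such that consistent $s$-dimensional marginals have a
common nonnegative extension whenever their densities with respect to a
product measure differ by a factor of at most $\lambda_{d,s}$. They also
gave bounds for $\lambda_{3,2}$. Our sufficient condition for regularity,
Proposition~\ref{prop:small}, is an explicit statement of the same kind.
The main contribution of this paper is in the opposite direction.

Two further results are relevant. O'Donnell and Zhao~\cite{OZ} bounded the
distance from an almost $s$-wise uniform distribution on $\{\pm1\}^d$ to an
$s$-wise uniform one, and Section~\ref{sec:general} adapts their method.
Wagner and Wild~\cite{WW} proved an exponentially small upper bound on the
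coboundary expansion of complete multipartite complexes. That is an
analogous phenomenon for arrays modulo~$2$, but we do not see how to
transfer their construction to real arrays.
\medskip

{\bf Results and organization of the paper.}
Section~\ref{sec:basic} gives a criterion for regularity.
Section~\ref{sec:planar} contains the main results, which concern the
planar case. For all large $d$ and every integer $1\le N\le2^{d/21}$,
Theorem~\ref{thm:unique} provides a system of size $3$ with right-hand
sides in $\{N,N+1\}$ that has a single feasible solution. This range of $N$
is optimal up to the constant in the exponent, also in the integral
version. Theorem~\ref{thm:threshold} shows that for all large $d$
\[
2^{-d}\le\eps(d,d-1,n)\le
\begin{cases}
1.07^{-d}&\text{for all }n\ge3,\\
1.23^{-d}&\text{if $4$ divides $n$},
\end{cases}
\]
while $\eps(d,d-1,2)$ lies between $1/d$ and $1/(d-1)$. The proof also
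gives $\lambda_{d,d-1}\le1+O(1.23^{-d})$. We are not aware of an earlier
upper bound on $\lambda_{d,d-1}-1$ that decays exponentially.

The constructions use error-correcting codes of linear minimum distance
whose indicator arrays are sum-decomposable. If one feasible solution
vanishes on such a code, then all of them do. The distance leaves room to
lower a constant array to zero at every codeword while hardly changing the
right-hand sides.

In Section~\ref{sec:general} we prove $\eps(d,s)=(2d/s)^{-\Theta(s)}$ for
all $2\le s<d$.


\section{The COVP and positive solutions}\label{sec:basic}

Let $T$ be the space of real arrays for which all left-hand sides of
\eqref{eq:tp} vanish. The sum-decomposable arrays form the row space of
\eqref{eq:tp}, so they are exactly the arrays orthogonal to $T$. We write
$\one$ for the all-ones array and $\one_Z$ for the indicator array of a set
$Z$ of cells. An array is \emph{positive} if all its entries are positive.

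\begin{lemma}\label{lem:positive}
A feasible system is regular if and only if it has a positive solution.
\end{lemma}

\begin{proof}
Let $X$ be a positive solution and let $t\in T$. Then $X+\delta t$ is
feasible for small $\delta$. So every array with the COVP is orthogonal
to~$T$.

Suppose there is no positive solution. By convexity, some cell $a$ has
value $0$ in all feasible solutions, and so $\one_{\{a\}}$ has the COVP.
Choose $b_i\ne a_i$ for all $i$, and let $e_1,\ldots,e_n$ be the unit
vectors. The array $\bigotimes_{i=1}^d(e_{a_i}-e_{b_i})$ lies in $T$ and is
not orthogonal to $\one_{\{a\}}$. Hence $\one_{\{a\}}$ is not
sum-decomposable.
\end{proof}

In particular $\eps(d,1,n)=1$. Indeed, if all right-hand sides of a
feasible axial system are positive, then their suitably scaled product is a
positive solution.

The \emph{marginal averages} of an array are its averages over the sets
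$\{x\colon x_Q=y\}$ in \eqref{eq:tp}. The following lemma is our tool for
bounding $\eps(d,s,n)$ from above.

\begin{lemma}\label{lem:cert}
Let $C\ge0$ be a nonzero sum-decomposable array, and let $Y$ be an array
with $\langle C,Y\rangle=\langle C,\one\rangle$. If all marginal averages
of $Y$ have absolute value at most $\eta$, then $\eps(d,s,n)\le\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta<1$. For $0\le\tau\le1$ let $B_\tau$ be the system
obtained by inserting $\one-\tau Y$ into the left-hand sides of
\eqref{eq:tp}. It is nonzero and has imbalance at most $\eta$. The system
$B_0$ is feasible, and the systems that have a nonnegative solution form a
closed cone. So there is a largest $\tau\le1$ for which $B_\tau$ is
feasible.

Suppose that this $B_\tau$ has a positive solution $X$. If $\tau<1$, then
$X-\delta Y$ is feasible for $B_{\tau+\delta}$ for small $\delta>0$, a
contradiction. If $\tau=1$, then
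$0<\langle C,X\rangle=\langle C,\one-Y\rangle=0$, again a contradiction.
By Lemma~\ref{lem:positive}, $B_\tau$ is exceptional.
\end{proof}

Let $E_i$ be the operator that averages an array over its $i$-th
coordinate, and put $D_i=I-E_i$. All these operators commute, and
$E_iD_i=0$.


\section{The COVP for the planar case: $(d,d-1)$-TP}\label{sec:planar}

In this section $s=d-1$. A \emph{line} is a set of $n$ cells that agree in
all coordinates but one. The right-hand sides prescribe the line sums, and
$T$ is the $d$-th tensor power of the space of vectors in $\mathbb{R}^n$
with sum zero.

\subsection{Systems of small imbalance}

Put
\[K=K(d,n)=\sum_{i=0}^{d-1}\Bigl(2-\frac2n\Bigr)^i\le2^d-1.\]

\begin{proposition}\label{prop:small}
Let $B$ be a feasible system with largest and smallest right-hand side $M$
and $m$.
\begin{itemize}
\item[(i)] If $\imb(B)<1/K$, then $B$ is regular.
\item[(ii)] If $B$ has an integral solution and $M+m-K(M-m)>n2^d$, then
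every array with the COVP in the integral version is sum-decomposable.
\end{itemize}
\end{proposition}

\begin{proof}
Ad (i): Let $X_0$ be a feasible solution, $\mu=(M+m)/(2n)$ and
$U=X_0-\mu\one$. Then $\|E_iU\|_\infty\le(M-m)/(2n)$ for all $i$. The array
\[X=X_0-D_1\cdots D_dX_0=\mu\one+\sum_{i=1}^dD_1\cdots D_{i-1}E_iU\]
has the same line sums as $X_0$. Each $D_i$ has operator norm $2-2/n$ with
respect to $\|\cdot\|_\infty$. Hence every entry of $X$ is at least
\[\frac{M+m-K(M-m)}{2n}.\]
This is positive if $\imb(B)<1/K$, and Lemma~\ref{lem:positive} applies.

Ad (ii): Take $X_0$ integral. Now all entries of $X$ exceed $2^{d-1}$. The
arrays $t_j=\bigotimes_i(e_{j_i}-e_{j_i+1})$ with $j\in[n-1]^d$ form a
basis of $T$, and each cell lies in the support of at most $2^d$ of them.
Expand $X-X_0$ in this basis and round the coefficients to nearest
integers. This changes each entry of $X$ by at most $2^{d-1}$, so we obtain
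an integral solution $X'\ge\one$. Every $X'+t_j$ is an integral solution as
well. Thus an array with the COVP is orthogonal to all $t_j$.
\end{proof}

\subsection{Sum-decomposable codes}

We now identify $[q]$ with a group $G$, where $G=\F_3$ for $q=3$ and
$G=\F_2^2$ for $q=4$. Let $p$ be the characteristic. For $q=3$ let
$a\cdot x$ be the usual dot product on $G^d$. For $q=4$ let
\[a\cdot x=\sum_{i=1}^d(a_{i1}x_{i2}+a_{i2}x_{i1}).\]
Both forms are nondegenerate, and $H^\perp$ refers to them. The characters
of $G^d$ are $\chi_a(x)=\exp(2\pi\sqrt{-1}\,(a\cdot x)/p)$.

The \emph{weight} of $a\in G^d$ is the number of $i$ with $a_i\ne0$, and
$\dist$ is the corresponding Hamming distance. We call $a$ \emph{full} if
its weight is $d$. If $a_i=0$, then $\chi_a$ does not depend on $x_i$.
Otherwise $E_i\chi_a=0$. Hence the complexification of $T$ is spanned by
the characters $\chi_a$ with $a$ full.

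A \emph{code} is a nonempty subset $Z\subseteq G^d$. We call it
\emph{sum-decomposable} if $\one_Z$ is.

\begin{lemma}\label{lem:coset}
If the $\F_p$-subspace $H\subseteq G^d$ contains no full vector, then every
coset of $H^\perp$ is sum-decomposable.
\end{lemma}

\begin{proof}
We have $\one_{v+H^\perp}=|H|^{-1}\sum_{a\in H}\overline{\chi_a(v)}\chi_a$.
Each summand is independent of some coordinate, and so is its real part.
\end{proof}

\begin{example}
The code $Z=\{(a,b,a+b,a-b)\colon a,b\in\F_3\}$ satisfies $Z=Z^\perp$, and
its nonzero words have weight $3$. So it is sum-decomposable and meets each
line at most once. The line sums of $\one-\one_Z$ are $2$ and $3$. Every
feasible solution $X$ for these line sums has $\langle\one_Z,X\rangle=0$,
and therefore the system is exceptional. Note that $Z$ is a Graeco-Latin
square of order $3$. These squares also underlie the counterexample for the
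$(4,2)$ assignment problem in~\cite{CK}.
\end{example}

We need long codes of this kind, and we choose them at random. The next
lemma is the list-decoding argument of Zyablov and Pinsker~\cite{ZP}.

\begin{lemma}\label{lem:list}
Let $S\subseteq G^d$ and let $W$ be a random $\F_p$-subspace of $G^d$.
Suppose that any $j$ linearly independent vectors all lie in $W$ with
probability at most $\gamma$. Then the probability that some translate of
$S$ contains more than $p^{j-1}$ vectors of $W$ is at most
$q^d|S|^j\gamma$.
\end{lemma}

\begin{proof}
Any set of more than $p^{j-1}$ vectors contains $j$ independent ones. Take
a union bound over the translates and the $j$-tuples in each of them.
\end{proof}

For every $0<u\le1$, a ball of radius $\delta d$ in $G^d$ has at most
\begin{equation}\label{eq:ball}
\sum_{i\le\delta d}\binom di(q-1)^i\le u^{-\delta d}\bigl(1+(q-1)u\bigr)^d
\end{equation}
elements.

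\begin{lemma}\label{lem:ternary}
There is a constant $L$ such that for all sufficiently large $d$ there is a
sum-decomposable code $Z\subseteq\F_3^d$ with the following properties:
\begin{itemize}
\item[(i)] distinct words of $Z$ have distance greater than $d/10$,
\item[(ii)] every ball of radius $d/10$ contains at most $Ld^2$ words of $Z$,
\item[(iii)] the only array in $T$ that vanishes on $Z$ is the zero array.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k=\lfloor4d/11\rfloor$ and let $H$ be a uniformly random
$k$-dimensional subspace of $\F_3^d$. Then $H^\perp$ is uniformly random of
dimension $d-k$. Any $j$ independent vectors all lie in $H$ with
probability at most $3^{(k-d)j}$, and in $H^\perp$ with probability at most
$3^{-kj}$.

Let $S_1$ be the set of full vectors and $S_2$ the ball of radius $d/10$
around $0$. Then $|S_1|=2^d$, and \eqref{eq:ball} with $u=1/18$ gives
$|S_2|\le1.484^d$. Since $1.491<3^{4/11}<1.492$, we have
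\begin{equation}\label{eq:small}
|S_1|3^{k-d}\le\Bigl(\frac{1.492}{1.5}\Bigr)^d,\qquad
|S_2|3^{-k}\le3\Bigl(\frac{1.484}{1.491}\Bigr)^d.
\end{equation}
Fix a constant $j$ so large that the $j$-th powers of both bounds are
$o(3^{-d})$, and put $L=3^{j-1}$. By a union bound and
Lemma~\ref{lem:list}, for large $d$ we can choose $H$ such that
\begin{itemize}
\item[(a)] $H$ contains no full vector, and each coset of $H$ contains at
most $L$ full vectors,
\item[(b)] $H^\perp\cap S_2=\{0\}$, and each translate of $S_2$ contains at
most $L$ vectors of $H^\perp$.
\end{itemize}

Next choose $v_1,\ldots,v_\ell\in\F_3^d$ independently and uniformly, where
$\ell=d^2$. For $i\ne i'$, the probability that
$v_i-v_{i'}\in H^\perp+S_2$ is at most $|S_2|3^{-k}$. By \eqref{eq:small},
with probability $1-o(1)$ this happens for no pair.

For fixed $h\ne0$ the values $\chi_h(v_i)$ are independent with mean zero.
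Hoeffding's inequality for their real and imaginary parts shows that
\begin{equation}\label{eq:bias}
\Bigl|\frac1\ell\sum_{i=1}^\ell\chi_h(v_i)\Bigr|<\frac1L
\end{equation}
fails with probability at most $4\exp(-\ell/(8L^2))=o(3^{-d})$. So with
probability $1-o(1)$ it holds for all $h\ne0$. This is the usual random
construction of a small-bias set, cf.~\cite{NN}. Fix vectors $v_i$ with
both properties and put
\[Z=\bigcup_{i=1}^\ell(v_i+H^\perp).\]
The cosets are disjoint, so $Z$ is sum-decomposable by (a) and
Lemma~\ref{lem:coset}. Properties (i) and (ii) follow from (b) and the
choice of the $v_i$.

For (iii), let $t=\sum_{a\in S_1}\tau_a\chi_a$ vanish on $Z$, and choose
$b\in S_1$ with $|\tau_b|$ maximal. Averaging $t\overline{\chi_b}$ over
$v_i+H^\perp$ gives
\[\sum_{a\in S_1\cap(b+H)}\tau_a\chi_{a-b}(v_i)=0.\]
By (a), this sum has at most $L-1$ terms with $a\ne b$. Averaging over $i$
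and using \eqref{eq:bias}, we get $|\tau_b|\le\frac{L-1}{L}|\tau_b|$. Hence
$t=0$.
\end{proof}

For $q=4$ a parity condition excludes full vectors, and this gives a larger
distance. Random subspaces of the kind used below are familiar from quantum
coding theory, see~\cite{CRSS,LS}.

\begin{lemma}\label{lem:quaternary}
There is a constant $L$ such that the following holds for all sufficiently
large $d$, with $r=\lfloor0.189(d-1)\rfloor$. There is a sum-decomposable
code $Z\subseteq(\F_2^2)^d$ whose distinct words have distance greater than
$r$, and which has at most $L$ words in every ball of radius $r$.
\end{lemma}

\begin{proof}
Assume first that $d$ is odd. We prove the claim with radius $0.189d$. The
weight of $x$ modulo $2$ equals the quadratic form
\[\kappa(x)=\sum_{i=1}^d(x_{i1}^2+x_{i1}x_{i2}+x_{i2}^2),\]
whose polar form is $a\cdot x$. The vectors
$(g_1,g_1,\ldots,g_{(d-1)/2},g_{(d-1)/2},0)$ with $g_i\in G$ form a
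subspace $H_0$ of dimension $d-1$ on which $\kappa$ vanishes. Let $\sigma$
be a uniformly random invertible linear map that preserves $\kappa$. Put
$H=\sigma H_0$ and $Z=H^\perp=\sigma H_0^\perp$. All weights in $H$ are
even, so $H$ has no full vector. Hence $Z$ is sum-decomposable, and
$|Z|=2^{d+1}$.

Fix $j$ and let $v_1,\ldots,v_j$ be independent. We use Witt's theorem: for
a quadratic form with nondegenerate polar form, every isometry between
subspaces extends to an isometry of the whole space
\cite[Theorem~7.4]{Ta}. It shows that
$(\sigma^{-1}v_1,\ldots,\sigma^{-1}v_j)$ is uniformly distributed on the
independent tuples $(w_1,\ldots,w_j)$ with $\kappa(w_i)=\kappa(v_i)$ and
$w_i\cdot w_l=v_i\cdot v_l$ for all $i,l$.

We count these tuples. For every $a$,
\[\Bigl|\sum_w(-1)^{\kappa(w)+a\cdot w}\Bigr|
=\Bigl|\sum_w(-1)^{\kappa(w+a)}\Bigr|=|1-3|^d=2^d.\]
Given $w_1,\ldots,w_{i-1}$, the vector $w_i$ must satisfy one equation for
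$\kappa$ and $i-1$ independent linear equations. Expanding the indicators
of these equations in characters shows that they have at least
$2^{-i}4^d-2^{d-1}$ solutions. At most $2^{i-1}$ solutions lie in the span
of $w_1,\ldots,w_{i-1}$. For large $d$ this leaves at least $2^{-j-1}4^d$
choices for $w_i$. Consequently
\[\Pr[v_1,\ldots,v_j\in Z]\le
\Bigl(\frac{2^{d+1}}{2^{-j-1}4^d}\Bigr)^j=2^{j(j+2)}\,2^{-dj}.\]

By \eqref{eq:ball} with $u=1/13$, a ball of radius $0.189d$ has at most
$1.999^d$ elements. The case $j=1$ now shows that with probability $1-o(1)$
the subspace $Z$ has no nonzero vector of weight at most $0.189d$. Next
take a constant $j$ with $4\cdot0.9995^j<1$. By Lemma~\ref{lem:list}, with
probability $1-o(1)$ every ball of radius $0.189d$ contains at most
$L=2^{j-1}$ words of $Z$.

For even $d$, take such a code $Z'$ of length $d-1$ and put
$Z=Z'\times\{0\}$. Multiplying a decomposition of $\one_{Z'}$ by the
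indicator of $x_d=0$ gives a decomposition of $\one_Z$.
\end{proof}

\subsection{Right-hand sides $N$ and $N+1$}

If $n=3$ and all right-hand sides equal $N$, the arrays with the COVP form
a space of dimension $3^d-2^d$, see~\cite{CK}. We show that raising some
right-hand sides by one can enlarge this space to all $3^d$ dimensions,
even when $N$ is exponentially large.

\begin{theorem}\label{thm:unique}
Consider the $(d,d-1)$-TP of size $3$, and let $N$ be a positive integer.
\begin{itemize}
\item[(i)] If $d$ is sufficiently large and $N\le2^{d/21}$, then there is a
system with all right-hand sides in $\{N,N+1\}$ that has exactly one real
feasible solution, and this solution is integral. In particular, every cost
array has the COVP in both versions of the problem.
\item[(ii)] If $N\ge2^{d+1}$, then every feasible system with all
right-hand sides in $\{N,N+1\}$ is regular. If it has an integral solution,
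the COVP is equivalent to sum-decomposability in the integral version too.
\end{itemize}
\end{theorem}

\begin{proof}
Ad (i): Write $N=3b+c$ with $c\in\{0,1,2\}$, and fix a set
$R\subset\F_3$ with $|R|=c$. Let $X_0(x)=b+1$ if $x_1+\cdots+x_d\in R$, and
$X_0(x)=b$ otherwise. All line sums of $X_0$ equal $N$.

Take $Z$ from Lemma~\ref{lem:ternary}. For $z\in Z$ define integers
$h_j=h_j(z)$ and an array $\psi_z$ by
\[h_0=X_0(z),\qquad h_{j+1}=\lfloor-h_j/2\rfloor,\qquad
\psi_z(x)=h_{\dist(x,z)}.\]
Every line consists of one cell at some distance $j$ from $z$ and two cells
at distance $j+1$. Hence each line sum of $\psi_z$ has the form
\begin{equation}\label{eq:bumpsum}
h_j+2h_{j+1}\in\{0,-1\}.
\end{equation}

By induction $|h_j|\le\lceil h_0/2^j\rceil$. Since $0\le h_0\le N$, we get
$|h_j|\le1$ for $j=\lceil\log_2N\rceil$. The recursion maps $1$ to $-1$,
and it maps both $-1$ and $0$ to $0$. So $\psi_z$ vanishes outside the ball
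of radius $r=\lceil\log_2N\rceil+1$ around $z$. For large $d$ we have
\[2r+1\le2d/21+5\le d/10.\]
By Lemma~\ref{lem:ternary}(i), no line meets two of these balls. Therefore
\eqref{eq:bumpsum} shows that all line sums of the integral array
\[X=X_0-\sum_{z\in Z}\psi_z\]
lie in $\{N,N+1\}$. Also $X$ vanishes on $Z$.

To see that $X\ge0$, it suffices to check that $h_j\le b$ for $j\ge1$. If
$b\ge1$, then $|h_j|\le\lceil(b+1)/2\rceil\le b$. If $b=0$, then the
sequence $(h_j)$ is $0,0,\ldots$ or $1,-1,0,\ldots$

Now let $X'$ be any nonnegative real array with the same line sums as $X$.
Since $\one_Z$ is sum-decomposable,
\[\langle\one_Z,X'\rangle=\langle\one_Z,X\rangle=0.\]
Thus $X'$ vanishes on $Z$. The array $X'-X\in T$ then vanishes on $Z$, and
Lemma~\ref{lem:ternary}(iii) yields $X'=X$.

Ad (ii): We have $M+m-K(M-m)\ge2N-(2^d-1)>3\cdot2^d$. In particular
$\imb(B)<1/K$, and Proposition~\ref{prop:small} gives both claims.
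\end{proof}

\subsection{The threshold for arbitrary size}

To obtain exceptional systems, we can allow the balls around the codewords
to overlap. This doubles the available radius.

\begin{lemma}\label{lem:bump}
Let $Z\subseteq G^d$ be a sum-decomposable code and $r\ge0$ an integer.
Suppose that distinct words have distance greater than $r$ and that every
ball of radius $r$ contains at most $\Lambda$ words. Let
$\pi\colon[n]\to G$ be surjective, and put $n_g=|\pi^{-1}(g)|$ and
$\beta=\max_gn_g/(n-n_g)$. Then
\[\eps(d,d-1,n)\le\Lambda\beta^r.\]
\end{lemma}

\begin{proof}
We apply $\pi$ to cells coordinatewise. The array $C=\one_Z\circ\pi$ is
nonnegative, nonzero and sum-decomposable. For $g\in G$ define $f_g$ on
$[n]$ by $f_g(y)=1$ if $\pi(y)=g$, and $f_g(y)=-n_g/(n-n_g)$ otherwise.
Then $\sum_yf_g(y)=0$. For $z\in Z$ put
\[\phi_z(x)=
\begin{cases}
\prod_{i=1}^df_{z_i}(x_i)&\text{if }\dist(\pi(x),z)\le r,\\
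0&\text{otherwise},
\end{cases}\]
and let $Y=\sum_{z\in Z}\phi_z$. By the distance assumption, $Y=1$ on the
support of $C$. So $\langle C,Y\rangle=\langle C,\one\rangle$.

Consider a line in direction $i$, with fixed coordinates $x_l$ for
$l\ne i$. For $z\in Z$ let $\rho(z)$ be the number of $l\ne i$ with
$\pi(x_l)\ne z_l$. There are three cases.
\begin{itemize}
\item If $\rho(z)>r$, then $\phi_z$ vanishes on the line.
\item If $\rho(z)<r$, then $\phi_z$ is given by the product on the whole
line, so its line sum is $0$.
\item If $\rho(z)=r$, then $\phi_z$ is nonzero only on the $n_{z_i}$ cells
with $\pi(x_i)=z_i$, and there $|\phi_z|\le\beta^r$.
\end{itemize}
For each $g\in G$, the words with $\rho(z)=r$ and $z_i=g$ lie in one ball
of radius $r$. Hence the average of $Y$ over the line has absolute value at
most $\sum_g(n_g/n)\Lambda\beta^r=\Lambda\beta^r$. Now apply
Lemma~\ref{lem:cert}.
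\end{proof}

\begin{theorem}\label{thm:threshold}
Let $d\ge2$.
\begin{itemize}
\item[(i)] For all $n\ge2$ we have $\eps(d,d-1,n)\ge1/K(d,n)>2^{-d}$.
\item[(ii)] We have $1/d\le\eps(d,d-1,2)\le1/(d-1)$, with equality on the
left if $d$ is odd.
\item[(iii)] There is a constant $d_0$ such that for all $d\ge d_0$ and all
$n\ge3$ we have $\eps(d,d-1,n)\le1.07^{-d}$. If moreover $4$ divides $n$,
then $\eps(d,d-1,n)\le1.23^{-d}$.
\end{itemize}
\end{theorem}

\begin{proof}
Ad (i): This is Proposition~\ref{prop:small}(i).

Ad (ii): The lower bound follows from $K(d,2)=d$. Identify the cells with
$\{0,1\}^d$. Then $T$ is spanned by $\chi(x)=(-1)^{x_1+\cdots+x_d}$. Let
$\ell$ be the largest odd integer with $\ell\le d$, and let $z$ be the cell
with $\ell$ ones followed by zeros. The array $C=\one_{\{0,z\}}$ is
orthogonal to $\chi$, so it is sum-decomposable. The array
\[Y(x)=\chi(x)\Bigl(1-\frac2\ell(x_1+\cdots+x_\ell)\Bigr)\]
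equals $1$ at $0$ and at $z$, and its line averages are $0$ or $\pm1/\ell$.
Lemma~\ref{lem:cert} gives $\eps(d,d-1,2)\le1/\ell$.

Ad (iii): For $n=3$ apply Lemma~\ref{lem:bump} to the code of
Lemma~\ref{lem:ternary}, with $\beta=1/2$. This gives the bound
$Ld^22^{-\lfloor d/10\rfloor}$, and $2^{1/10}>1.07$.

For $n\ge4$ use the code of Lemma~\ref{lem:quaternary}, and let the four
fibres of $\pi$ have sizes as equal as possible. Since
$\lceil n/4\rceil\le2n/5$, we have $\beta\le2/3$. If $4$ divides $n$, then
$\beta=1/3$. The resulting bound is $L\beta^{\lfloor0.189(d-1)\rfloor}$.
The claims follow from $1.5^{0.189}>1.07$ and $3^{0.189}>1.23$.
\end{proof}

The same arrays bound the constant of Gladkov, Kolesnikov and
Zimin~\cite{GKZ}. Let $n=4$, $d\ge d_0$ and $\eta=1.23^{-d}$, and take $C$
and $Y$ from the proof of Lemma~\ref{lem:bump}. For small $\delta>0$ the
line averages of $\one-(1+\delta)Y$ are consistent and lie within
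$(1+\delta)\eta$ of $1$. No nonnegative array has these line averages,
because $\langle C,\one-(1+\delta)Y\rangle<0$. Letting $\delta\to0$, we
obtain $\lambda_{d,d-1}\le(1+\eta)/(1-\eta)$.


\section{The COVP for the general case: $(d,s)$-TP}\label{sec:general}

We finally consider arbitrary $s\ge2$. For $n=2$, part (i) below is close
to the results of O'Donnell and Zhao~\cite{OZ}, from whom we take the use
of duality and hypercontractivity. We extend the lower bound to all $n$.
Part (ii) is needed when $s$ is close to $d$.

\begin{theorem}\label{thm:general}
Let $2\le s<d$.
\begin{itemize}
\item[(i)] We have
\[(2e)^{-s}\Bigl(\frac{ed}{s}\Bigr)^{-s/2}\le\eps(d,s)\le
\binom{d-\lceil s/2\rceil}{\lfloor s/2\rfloor}^{-1}.\]
In particular, $\eps(d,s)=\Theta(d^{-s/2})$ for every fixed even $s$.
\item[(ii)] If $s\ge d_0$, then $\eps(d,s)\le1.23^{-s}$.
\item[(iii)] There are absolute constants $c_1,c_2>0$ such that
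\[(2d/s)^{-c_1s}\le\eps(d,s)\le(2d/s)^{-c_2s}.\]
\end{itemize}
\end{theorem}

\begin{proof}
We write $\E$ for the expectation under the uniform distribution.

Ad (i): Let $B$ be exceptional with imbalance $\eta$, and let $X_0$ be a
feasible solution. After scaling, all marginal averages of $U=X_0-\one$
have absolute value at most $\eta$. By Lemma~\ref{lem:positive}, the affine
space $X_0+T$ misses the open positive orthant. A separating hyperplane
gives a nonzero array $C\ge0$, orthogonal to $T$, with
$\langle C,X_0\rangle\le0$.

For $S\subseteq[d]$ put
$C_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,C$. This array depends only on
$x_S$. Since $C$ is sum-decomposable, $C=\sum_{|S|\le s}C_S$. Hence
\begin{equation}\label{eq:dual}
\E C\le-\E[CU]\le\eta\sum_{|S|\le s}\E|C_S|.
\end{equation}

Let $x,y$ be independent uniform cells. For $\sigma\in\{\pm1\}^d$ let
$g(\sigma)=C(w)$, where $w_i=x_i$ if $\sigma_i=1$ and $w_i=y_i$ otherwise.
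Then $g$ is a polynomial of degree at most $s$ in $\sigma$. Its Fourier
coefficient $\hat g(S)=\E_\sigma[g(\sigma)\prod_{i\in S}\sigma_i]$ has
conditional expectation $2^{-|S|}C_S(x)$ given $x_S$. Therefore
$\E|C_S|\le2^s\E|\hat g(S)|$ for $|S|\le s$.

Every function of degree at most $s$ on $\{\pm1\}^d$ satisfies
$\|g\|_2\le e^s\|g\|_1$ for the uniform probability measure
\cite[Theorem~9.22]{OD}. There are at most $(ed/s)^s$ sets $S$ with
$|S|\le s$, and $\E\|g\|_1=\E C$. The Cauchy--Schwarz inequality and
Parseval's identity now give
\[\sum_{|S|\le s}\E|C_S|\le(2e)^s(ed/s)^{s/2}\,\E C.\]
Together with \eqref{eq:dual} this proves the lower bound.

For the upper bound let $n=2$ and identify the cells with $\{\pm1\}^d$. Put
$k=\lfloor s/2\rfloor$ and $d'=d-(s-2k)$. Let $P_j$ be the $j$-th
elementary symmetric polynomial in $x_1,\ldots,x_{d'}$, and let
$\eta=\binom{d'-k}{k}^{-1}$. Define
\[(C,Y)=
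\begin{cases}
(P_k^2,\ \eta P_{2k})&\text{if $s$ is even},\\
((1+x_d)P_k^2,\ \eta x_dP_{2k})&\text{if $s$ is odd}.
\end{cases}\]
Then $C$ is nonnegative and has degree at most $s$, so it is
sum-decomposable. The array $Y$ is a sum of distinct multilinear monomials
of degree exactly $s$ with coefficient $\eta$. So its marginal averages are
$0$ or $\pm\eta$. Finally,
\[\E[CY]=\eta\binom{d'}{2k}\binom{2k}{k}=\binom{d'}{k}=\E C.\]
Since $d'-k=d-\lceil s/2\rceil$, Lemma~\ref{lem:cert} gives the claim.

Ad (ii): Take a feasible solution of an exceptional system for the
$(s+1,s)$-TP. Extend it to $d$ dimensions so that it does not depend on the
new coordinates. Each marginal average of the extension is an average of
line averages of the original array, so the imbalance does not increase. A
positive solution of the new system would give one of the old system by
averaging over the new coordinates. Thus $\eps(d,s,n)\le\eps(s+1,s,n)$, and
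Theorem~\ref{thm:threshold}(iii) applies with $n=4$.

Ad (iii): The lower bound follows from (i), because $2d/s>2$. If $d\ge2s$,
the binomial coefficient in (i) is at least
$(d/s)^{\lfloor s/2\rfloor}\ge(2d/s)^{s/6}$. If $d<2s$ and $s\ge d_0$, then
$2d/s<4$ and we use (ii). For the finitely many remaining pairs $(d,s)$ it
suffices that the binomial coefficient is at least $2$.
\end{proof}


\section{Conclusion}

We asked how far the COVP characterization of planar assignment problems
extends to transportation problems. For real variables, large $d$ and every
size $n\ge3$, it survives a relative deviation of $2^{-d}$ in the
right-hand sides and can fail at $1.07^{-d}$. For size $3$ and large $d$,
exponentially large right-hand sides that differ by at most one can already
determine the solution uniquely. Size $2$ behaves differently, with a
threshold of about $1/d$.

We have not determined the base of the exponential. Our bounds give
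\[1.23\le\liminf_{d\to\infty}\eps(d,d-1)^{-1/d}\le
\limsup_{d\to\infty}\eps(d,d-1)^{-1/d}\le2.\]
The codes are chosen at random and require large $d$, so they give no new
information for $d=3$. An explicit family with the properties in
Lemma~\ref{lem:ternary} would be of interest. For fixed odd $s\ge3$, the
bounds of Theorem~\ref{thm:general} differ by a factor of order $\sqrt d$,
like those in~\cite{OZ}.


\end{document}
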